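# Short Proofs for Bandit Online Linear Optimization with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online linear optimization on the unit ball with bandit feedback, when the algorithm may ask for the cost of one point before it plays. Bhaskara, Cutkosky, Kumar, and Purohit proved a regret bound of $O(d^{3/2}\log T+d^2\log(B+1)+dB)$, where $B$ counts the wrong answers. We obtain the stronger bound $d^{3/2}\log(1+T)+2\sqrt d\,B$ with a new algorithm, whose analysis is a single per-step inequality for a fixed potential. If $B$ is known, the same inequality gives $\tilde O(d^{3/2}+d\sqrt B)$ without any feedback on which answers were wrong. We also give a short, self-contained proof of their theorem for their own algorithm, which removes its middle term.

## 1. Introduction

In online linear optimization (OLO) on the $d$-dimensional unit ball, an algorithm plays $T$ points in turn and pays an unknown linear cost for each. Its worst-case regret grows like $\sqrt T$. Bhaskara et al. (2023a), henceforth BCKP, showed that under bandit feedback, passive hints do essentially nothing for this rate, while one *query* before each play makes it logarithmic. The latter is their main result (Theorem 4.1). It states that their Algorithm 1, which we call the *BCKP algorithm*, has expected regret

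$$O\big(d^{3/2}\log T+d^2\log(B+1)+dB\big) \tag{1}$$

when $B$ responses are bad.

Their proof turns clipped responses into strongly convex surrogate losses. It then applies a general theorem on follow-the-regularized-leader (FTRL) from McMahan (2017), controls the clipping by a dyadic tail estimate, and bounds two sums with random denominators.

We show that none of these steps is needed to achieve (1). Let $L$ be the sum of the past cost estimates, let $\hat c$ be an unbiased estimate of the current cost $c$, and let $h$ be a unit vector correlated with $c$. Suppose that the algorithm plays, on average, the point $-(L+\lambda h)/(\|L\|+\lambda)$. For a suitable smoothing $\Phi$ of the norm,

$$\text{loss}+\Phi(L+\hat c)-\Phi(L)\;\le\;\frac{\langle L,\hat c-c\rangle+\frac12\|\hat c\|^2-\lambda\langle c,h\rangle}{\|L\|+\lambda}.$$

The noise of the estimate and the gain from $h$ have the *same denominator*. For a random query and $\lambda=d^{3/2}$, the gain pays for the noise at every step, so no error accumulates. The regret is then bounded by the gap between $\Phi$ and the norm, which is logarithmic. Bad responses fit into the same calculation, and it also improves on BCKP's $\sqrt B$ bound, their Theorem 5.1 (Section 3).

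Since (1) is stated for a specific algorithm, we also prove it for that algorithm, unchanged (Section 4). The two sections are independent, and neither invokes any result from the online learning literature.

### 1.1. Related work

Dekel et al. (2017) and Bhaskara et al. (2020) obtained logarithmic regret from directional hints under full information. Bhaskara et al. (2021) play the hint with a small probability, which is chosen by a second online learner. The idea of using one random query both as an estimate and as a hint is due to BCKP.

The potential in Section 3 is that of Bubeck et al. (2012). So is the rule of either playing the leader or exploring, a version of which appears in Abernethy & Rakhlin (2009). Our estimator has the doubly robust form (Dudík et al., 2011), which is also used in bandits with loss predictors (Wei et al., 2020). The potential in Section 4 is Huber's function, and that argument is a direct, dual form of the FTRL analysis. Bounding such functions by a tangent quadratic is familiar from reweighted least squares (Huber, 1981).

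Cancelling a stability term against the gain from a query appears in Bhaskara et al. (2023b) and Di Gregorio et al. (2026), for comparison queries under full information. Our contribution is to observe that the potential of Bubeck et al. makes this cancellation immediate in the BCKP model.

## 2. Formulation

Let $\mathbb B^d$ be the Euclidean unit ball. Each time step $t=1,\dots,T$ proceeds as follows.

1. The adversary picks a hidden cost $c_t\in\mathbb B^d$.
2. The algorithm queries $s_t\in\mathbb B^d$ and receives a response $q_t\in[-1,1]$.
3. The algorithm plays $x_t\in\mathbb B^d$ and observes its loss $\ell_t=\langle c_t,x_t\rangle$.

The response is *good* if it equals $p_t:=\langle c_t,s_t\rangle$, and *bad* otherwise. The range of $q_t$ is implicit in BCKP, whose proof uses $|q_t|\le1$. The adversary may decide whether and how to lie after seeing $s_t$. We let $B$ be any upper bound on the expected number of bad responses.

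We bound

$$\mathcal R=\max_{u\in\mathbb B^d}\mathbb E\sum_{t=1}^T\langle c_t,x_t-u\rangle=\mathbb E\sum_{t=1}^T\ell_t+\Big\|\mathbb E\sum_{t=1}^Tc_t\Big\|.$$

For a fixed cost sequence, this is the expected regret. We also allow costs that depend on the past. As in BCKP's proof, the comparator $u$ is then fixed outside the expectation.

### 2.1. Notation

We write $a_{1:t}=a_1+\dots+a_t$ and take $\mathrm{sgn}(0)=1$. The indicator that $q_t$ is bad is $b_t$. The expectation $\mathbb E_{t-1}$ conditions on everything that precedes the draw of $s_t$, including $c_t$. The following elementary facts are proved in Appendix A.

**Lemma 2.1.** *Let $c\in\mathbb B^d$, let $s$ be a uniformly random unit vector, and let $p=\langle c,s\rangle$. Then*

$$\text{(i) }\ \mathbb E[d\,p\,s]=c,\qquad \text{(ii) }\ \mathbb E|p|\ge\tfrac{\sqrt d}{2}\,\mathbb E[p^2],\qquad \text{(iii) }\ \mathbb E[p^4]\le\tfrac3d\,\mathbb E[p^2].$$

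## 3. Logarithmic Regret with Queries

**Theorem 3.1.** *For every $\lambda\ge d^{3/2}$, Algorithm 1 below satisfies*

$$\mathcal R\le\lambda\log\Big(1+\frac T\lambda\Big)+\frac{2d^2B}{\lambda}.$$

The choice $\lambda=d^{3/2}$ requires no knowledge of $B$ or $T$. It gives

$$\mathcal R\le d^{3/2}\log(1+T)+2\sqrt d\,B,$$

which is stronger than (1).

If $B$ is known, the choice $\lambda=d^{3/2}+d\sqrt B$ gives

$$\mathcal R\le\big(d^{3/2}+d\sqrt B\big)\log(1+T)+2d\sqrt B.$$

BCKP's Theorem 5.1 also takes $B$ as input. It gives $\tilde O(d^{3/2}+d^{5/4}\sqrt B)$, and its algorithm must be told after each play whether the response was good.

### 3.1. Algorithm

The algorithm either follows the leader or plays along the queried line, on the side that the response reports to be cheaper. In the second case, the loss reveals the true answer to the query.

> **Algorithm 1.** Leader or query.
>
> Set $L_0=0$ and $\beta=d^{3/2}/\lambda\in(0,1]$. For $t=1,\dots,T$:
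>
> 1. Query a uniformly random unit vector $s_t$ and receive $q_t$.
> 2. Toss a fresh coin with heads probability $\gamma_t=\lambda/(\lambda+\|L_{t-1}\|)$.
> 3. On tails, play $x_t=-L_{t-1}/\|L_{t-1}\|$ and set $\hat p_t=q_t$.
> 4. On heads, play $x_t=-\beta\,\mathrm{sgn}(q_t)\,s_t$, recover $p_t=-\mathrm{sgn}(q_t)\,\ell_t/\beta$, and set $\hat p_t=q_t+(p_t-q_t)/\gamma_t$.
> 5. Set $L_t=L_{t-1}+d\,\hat p_t\,s_t$.

Every play lies in $\mathbb B^d$, and tails cannot occur when $L_{t-1}=0$. By induction each $L_t$ is bounded, so all expectations below exist.

### 3.2. Analysis

Define the convex function

$$\Phi(L)=\int_0^{\|L\|}\frac{r}{\lambda+r}\,\mathrm dr=\|L\|-\lambda\log\Big(1+\frac{\|L\|}\lambda\Big).$$

For all vectors $L$ and $g$,

$$\Phi(L+g)-\Phi(L)\le\int_{\|L\|}^{\|L+g\|}\frac{r}{\lambda+\|L\|}\,\mathrm dr=\frac{\langle L,g\rangle+\frac12\|g\|^2}{\lambda+\|L\|}. \tag{2}$$

Indeed, freezing the denominator at $r=\|L\|$ can only increase the oriented integral, whichever endpoint is larger.

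**Lemma 3.2.** *At every step, $\ \mathbb E_{t-1}\big[\ell_t+\Phi(L_t)-\Phi(L_{t-1})\big]\le\frac{2d^2}{\lambda}\,\mathbb E_{t-1}[b_t]$.*

*Proof.* Drop the index $t$, and put $L=L_{t-1}$ and $m=\lambda+\|L\|$. Let $\mathbb E'$ average over the coin alone. Since $\gamma=\lambda/m$,

$$\mathbb E'[\ell]=-\frac{\langle L,c\rangle+d^{3/2}p\,\mathrm{sgn}(q)}{m},\qquad \mathbb E'[\hat p]=p,\qquad \mathbb E'[\hat p^2]=p^2+\frac{\|L\|}{\lambda}(p-q)^2. \tag{3}$$

We have $p\,\mathrm{sgn}(q)\ge|p|-2b$ and $(p-q)^2\le4b$. Hence (2) with $g=d\,\hat p\,s$ gives

$$m\,\mathbb E'\big[\ell+\Phi(L+g)-\Phi(L)\big]\le\langle L,\,d\,p\,s-c\rangle+\Big(\frac{d^2p^2}2-d^{3/2}|p|\Big)+2b\Big(d^{3/2}+\frac{d^2\|L\|}\lambda\Big).$$

Now apply $\mathbb E_{t-1}$. The first term has mean zero by Lemma 2.1(i), and the second has mean at most zero by Lemma 2.1(ii). The third is at most $2b\,d^2m/\lambda$. Divide by $m$. □

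*Proof of Theorem 3.1.* Summing Lemma 3.2 over $t$ gives

$$\mathbb E[\ell_{1:T}]+\mathbb E[\Phi(L_T)]\le 2d^2B/\lambda.$$

Let $C=\mathbb E[c_{1:T}]$, so that $\|C\|\le T$. By (3) and Lemma 2.1(i), $\mathbb E[L_T]=C$. Jensen's inequality therefore gives

$$\mathbb E[\Phi(L_T)]\ge\Phi(C)\ge\|C\|-\lambda\log(1+T/\lambda).$$

Since $\mathcal R=\mathbb E[\ell_{1:T}]+\|C\|$, the theorem follows. □

## 4. The Original Algorithm

We now prove BCKP's theorem as they state it, in a slightly stronger form.

**Theorem 4.1.** *The BCKP algorithm satisfies $\ \mathcal R\le1+15\,d^{3/2}\log(1+T/2)+12\,dB$.*

### 4.1. Algorithm

The algorithm queries a uniformly random unit vector $s_t$. Let $w_t$ be $\sqrt d\,q_t/4$ clipped to $[-1,1]$, and put

$$\hat c_t=d\,q_t\,s_t,\qquad \sigma_t=w_tq_t\in[0,|q_t|],\qquad L_t=\hat c_{1:t},\qquad S_t=2+\sigma_{1:t}.$$

Up to an additive constant, its FTRL objective is $\langle L_{t-1},x\rangle+\frac12S_{t-1}\|x\|^2$. The minimizer $\bar x_t$ over $\mathbb B^d$ and the played point $x_t$ are

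$$\bar x_t=-\frac{L_{t-1}}{\max(S_{t-1},\|L_{t-1}\|)},\qquad x_t=\bar x_t-\frac{1-\|\bar x_t\|^2}{2}\,w_t\,s_t.$$

The play is feasible because $r+(1-r^2)/2\le1$ for all $r$.

### 4.2. Analysis

This time we smooth the norm by

$$\Psi(L,S)=\min_{m\ge S}\ \frac12\Big(m+\frac{\|L\|^2}{m}\Big).$$

The minimum is attained at $m=\max(S,\|L\|)$. Thus $\Psi$ equals $\frac12(S+\|L\|^2/S)$ when $\|L\|\le S$, and $\|L\|$ otherwise. In particular, $\Psi(L,S)\ge\|L\|$, and $\Psi$ is 1-Lipschitz in each argument. Write $\Psi_t=\Psi(L_t,S_t)$, so that $\Psi_0=1$.

**Lemma 4.2.** *At every step,*

$$\ell_t+\Psi_t-\Psi_{t-1}\le\langle c_t-d\,p_t\,s_t,\ \bar x_t\rangle+\frac{2d^2p_t^2}{S_{t-1}}+5d\,b_t.$$

*Proof.* If the response is bad, the left side is at most $d+2$ and the inner product is at least $-(d+1)$. The claim follows from $2d+3\le5d$.

Suppose the response is good. Put $m=\max(S_{t-1},\|L_{t-1}\|)+\sigma_t$ and $g=\hat c_t+\sigma_t\bar x_t$. Then $m\ge S_t$ and $L_t=g-m\bar x_t$, so

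$$\begin{aligned}\Psi_t&\le\frac m2\big(1+\|\bar x_t\|^2\big)-\langle g,\bar x_t\rangle+\frac{\|g\|^2}{2m}\\&=\Psi_{t-1}-\langle\hat c_t,\bar x_t\rangle+\frac{\sigma_t}2\big(1-\|\bar x_t\|^2\big)+\frac{\|g\|^2}{2m}.\end{aligned}$$

Add $\ell_t=\langle c_t,\bar x_t\rangle-\frac{\sigma_t}2(1-\|\bar x_t\|^2)$, and use $\|g\|\le2d|p_t|$ and $m\ge S_{t-1}$. □

*Proof of Theorem 4.1.* One pointwise inequality accounts for both clipping and bad responses:

$$p_t^2-\frac d{16}\,p_t^4\le\frac{4\sigma_t}{\sqrt d}+\frac{4b_t}d. \tag{4}$$

The left side never exceeds $4/d$, which settles the bad case. In the good case, either $|p_t|\le4/\sqrt d$ and the right side equals $p_t^2$, or the left side is negative.

By Lemma 2.1(iii), the left side of (4) has conditional mean at least $\frac{13}{16}\mathbb E_{t-1}[p_t^2]$. Hence

$$\mathbb E_{t-1}[p_t^2]\le5\,\mathbb E_{t-1}\big[\sigma_t/\sqrt d+b_t/d\big].$$

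Take expectations in Lemma 4.2, where the inner product has mean zero, and sum over $t$. Since $S_{t-1}\ge2$,

$$\mathbb E[\ell_{1:T}]+\mathbb E\|L_T\|\le1+10\,d^{3/2}\,\mathbb E\sum_{t=1}^T\frac{\sigma_t}{S_{t-1}}+10\,dB.$$

The sum is at most $\frac32\log(1+T/2)$, because

$$\frac{\sigma_t}{S_{t-1}}\le\frac32\cdot\frac{\sigma_t}{S_t}\le\frac32\log\frac{S_t}{S_{t-1}}.$$

Finally, $\|\hat c_t-d\,p_t\,s_t\|\le2d\,b_t$. Lemma 2.1(i) then gives $\mathbb E\|L_T\|\ge\|\mathbb E[L_T]\|\ge\|\mathbb E[c_{1:T}]\|-2dB$, and the theorem follows. □

## 5. Conclusions

With a suitable fixed potential, a random query pays for its own estimation noise at every step. This one fact improves both of BCKP's upper bounds. When a bound on $B$ is known, it also answers their question of whether $\sqrt B$ robustness is possible without response feedback. We do not obtain a $\sqrt B$ bound when $B$ is unknown and there is no response feedback.

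## A. Moments on the Sphere

*Proof of Lemma 2.1.* By symmetry, $\mathbb E[ss^\top]=I/d$. This gives (i), and also $\|c\|^2=d\,\mathbb E[p^2]$.

Write a standard Gaussian vector as $\rho s$, where $\rho\ge0$ is independent of $s$ and $\mathbb E[\rho^2]=d$. Then $\rho p\sim\mathrm N(0,\|c\|^2)$. Jensen's inequality gives $\mathbb E[\rho]\le\sqrt d$ and $\mathbb E[\rho^4]\ge d^2$. Therefore

$$\sqrt d\;\mathbb E|p|\ge\mathbb E|\rho p|=\sqrt{2/\pi}\,\|c\|\ge\tfrac12\|c\|^2,\qquad d^2\,\mathbb E[p^4]\le\mathbb E[(\rho p)^4]=3\|c\|^4\le3\|c\|^2.$$

These are (ii) and (iii). □
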